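# The Complexity of Delay Characterization for Multi-Hop Edge Computing: Pause Timers versus Credit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-sensitive services need guarantees on the delay bound violation probability and the jitter, as well as on the average delay. When buffers are finite, flow control couples transmission to computation, and matrix-analytic methods work on a Markov chain whose size is exponential in the number of stages. This paper shows that the complexity of the problem depends on how a blocked sender resumes. We consider a discrete-time, single-class, first-in-first-out tandem with Bernoulli arrivals, whose number of stages is part of the input.

If a blocked sender pauses and then asks again, as in the edge computing model of Cao, Feng, Ge and Lu, distinguishing a steady-state violation probability near 0 from one near 1 is PSPACE-complete. Approximating the average delay or the delay standard deviation within any constant factor is PSPACE-hard. The hard instances have unit buffers, shifted geometric service times, and timers that are fixed or have inverse-polynomial relative error.

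If the receiver instead returns credits with independent random latencies, the steady-state delay can be sampled exactly. The expected cost is polynomial in the total buffer size, a fourth-moment bound on the durations, and a smoothness parameter of the interarrival and service distributions. This parameter is finite for durations with an independent geometric summand, but infinite for bounded durations. In particular, our hard instances become tractable when their timers are replaced by credits.

## I. Introduction

Time-sensitive services (TSSs), such as industrial control and virtual reality, are a main reason for moving computation to the edge of a wireless network. Their requirements concern the whole delay distribution. Before allocating bandwidth and processor time to such a service, a mobile edge computing (MEC) system has to predict the violation probability and the jitter together with the average delay.

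Finite buffers make this prediction difficult, because a full buffer stops the sender. Cao *et al.* [1] modeled this coupling by a two-stage tandem queue. Their sender pauses when it finds the computation buffer full and checks again when the pause expires. They derived the delay characteristics by the matrix-geometric method, with the aim of supporting resource allocation. An offloading path, however, may contain several relays, switches and processing steps, and the corresponding Markov chain grows exponentially with their number. The question is whether some other method can characterize the delay of a coupled system efficiently and with guaranteed accuracy.

We study this question for tandems with Bernoulli arrivals and an arbitrary number of stages, and obtain opposite answers for two forms of flow control.

1. **Pause timers (Proposition 3).** Under the mechanism of [1], a tandem can carry out any polynomial-space computation and display the result in its steady-state delay. Even crude estimates of the violation probability, the average delay and the delay standard deviation are PSPACE-hard. The construction uses unit buffers, shifted geometric service times, and fixed or nearly fixed timers.

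2. **Credit feedback (Proposition 5).** If the receiver announces each free place, possibly after a random latency, the steady-state delay can be sampled exactly. All the delay characteristics can then be estimated to any additive accuracy. Buffers and distributions may differ between stages. The expected cost of a sample is polynomial in the total buffer size, a fourth-moment bound and a smoothness parameter, which must be finite.

In the worst case, therefore, the obstacle to delay analysis is the rule by which transmission resumes. The same queues, with the same blocking and the same service distributions, can be hard under one rule and tractable under the other.

Section II reviews related work, and Section III defines the model. Sections IV and V prove the two results. Section VI discusses their consequences and limits, and Section VII concludes.

## II. Related work

Tandem queues with finite buffers have mostly been analyzed by matrix methods or by approximation. Baumann and Sandmann [2] treated two stages with Markovian arrivals and phase-type service. Cao *et al.* [1] considered pauses triggered by the downstream buffer and derived the delay distribution. For long lines, Gershwin [3] proposed a decomposition into two-stage systems, which is fast but has no general error guarantee.

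Hardness results are known for richer queueing models. Papadimitriou and Tsitsiklis [4] proved that optimal control of multiclass networks is EXP-complete. Gamarnik [5] proved undecidability results for the stationary distributions of constrained random walks. Gamarnik and Katz [6] proved that stability is undecidable for multiclass priority networks with deterministic arrival and service times. Blondel *et al.* [7] proved that the growth rate of general random max-plus matrix products is NP-hard to approximate. Our system has a single class, a single route, no scheduling decisions, memoryless arrivals, and independent random service times.

Exact sampling by coupling from the past is due to Propp and Wilson [8]. Mairesse [9] related the coupling of max-plus systems to matrix products of rank one, and Bouillard and Gaujal [10] used such products for backward coupling. Bušić *et al.* [11] developed perfect samplers for Markovian networks with finite buffers. Our sampler follows [8]–[10], and our contribution is the bound on its running time. Schmid [12] used competing last-passage paths to bound the mixing time of the open totally asymmetric exclusion process, which corresponds to unit buffers and identical exponential servers in the interior. We know of no earlier polynomial bound for heterogeneous lines with blocking and non-exponential service.

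Two further ideas have precedents. Threshold recurrences with memory go back to Caianiello [13], and Joshi *et al.* [14] simulated circuits by iterating one threshold rule. The new step in Section IV is that pause timers implement such a recurrence, in a way that recovers from every initial state. Section V perturbs many weights slightly at a small cost in total variation, a device used for fluctuation bounds by Chatterjee [15].

## III. System model

Time is slotted, and there are $H\ge2$ stages. Stage $i$ has one server and a first-in-first-out queue with room for $N_i\ge1$ tasks, including the task in service. Let $N=\sum_iN_i$. Servers $1,\dots,H-1$ represent transmitters, and server $H$ represents the edge processor.

In each slot, a task is generated independently with probability $\lambda\in(0,1)$. It is rejected if queue 1 is still full after the departures of that slot. The $n$th admitted task needs $S(n,i)\ge1$ slots of service at stage $i$. All service times, pauses and credit latencies are independent, and their distributions depend only on the stage.

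Let $t(n,0)$ be the admission time of task $n$, and let $t(n,i)$ be its departure time from stage $i$. The system starts empty, so $t(0,0)=0$ and all other terms with a nonpositive task index are omitted. Since arrivals are memoryless,

$$t(n,0)=S(n,0)+\max\{t(n-1,0),\ t(n-N_1,1)-1\},\tag{1}$$

where the $S(n,0)$ are independent and geometric on $\{1,2,\dots\}$ with parameter $\lambda$.

Task $n$ is ready at stage $i$ at time $r(n,i)=\max\{t(n-1,i),t(n,i-1)\}$. Server $H$ starts it at once. A server $i<H$ also needs room in the next queue, which is available from time $t(n-N_{i+1},i+1)$. We compare two disciplines.

**Timer control.** The server checks the next queue at time $r(n,i)$. If that queue is full, it pauses and then checks again. Service starts at the first check made at or after $t(n-N_{i+1},i+1)$. For $H=2$, this is the vacation mechanism of [1].

**Credit control.** Each free place is announced to the sender after an integer latency $\Theta(n,i)\ge0$, as in [16]. Service starts at time $\max\{r(n,i),\,t(n-N_{i+1},i+1)+\Theta(n,i)\}$. The case $\Theta=0$ is ordinary blocking before service.

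The delay of task $n$ is $T_n=t(n,H)-t(n,0)$, and $T$ denotes its limit in distribution. The delay characteristics are the violation probability $W_d=\mathbb P\{T>d\}$, the average delay $D_{ave}=\mathbb ET$, and the standard deviation $D_{sd}$ of $T$.

Under timer control, services and pauses have discrete-time phase-type (D-PH) distributions. The input lists their rational representations in full and gives the buffer sizes in unary. The system is then a finite Markov chain that can reach the empty state from every state. It regenerates whenever a task enters an empty system, and a regeneration cycle can consist of one task. Hence the limit $T$ exists. Under credit control, its existence is part of Proposition 5.

We write $\mathbf 1\{\cdot\}$ for an indicator and $\Delta f(n)=f(n)-f(n-1)$. A half-integer is an element of $\mathbb Z+\frac12$. Two numbers are congruent modulo $m$ if their difference is an integer multiple of $m$.

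**Remark 1.** With a fixed pause length $V$, the start time is congruent to the ready time modulo $V$. A task thus carries a residue downstream, while blocking sends information upstream. Section IV closes these two channels into a loop.

## IV. Hardness of delay estimation under timer control

We first show that a noise-free tandem evaluates a threshold recurrence. We then program this recurrence and finally restore the randomness.

### A. The periodic orbits of an idealized system

Let all buffers have size one. Give stage $i$ a positive half-integer service time $s_i$ and, for $i<H$, a positive integer pause length $v_i$. Suppose that a new task enters as soon as queue 1 is free. If task $n$ takes $k(n,i)$ pauses at stage $i$, it spends time $\tau(n,i)=s_i+v_ik(n,i)$ there, with $\tau(n,H)=s_H$. The departure times $u(n,i)$ satisfy

$$u(n,0)=u(n-1,1),\qquad u(n,i)=u(n,i-1)+\tau(n,i).\tag{2}$$

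For $i<H$, we have $k(n,i)=\max\{0,\lceil w(n,i)/v_i\rceil\}$, where

$$w(n,i)=u(n-1,i+1)-u(n,i-1)=\sum_{j=2}^{i+1}\tau(n-1,j)-\sum_{j=1}^{i-1}\tau(n,j).\tag{3}$$

These equations define a map $\Phi$ from the vector $k(n-1,\cdot)$ to the vector $k(n,\cdot)$. The right side of (3) has an odd number of half-integer terms, so $w(n,i)$ is always a half-integer. We extend each periodic orbit of $\Phi$ to all $n\in\mathbb Z$.

Let $J,A,R$ be positive integers with $R\ge\max\{J+5,A\}$. Let $\vartheta_0,\dots,\vartheta_J$ be half-integers with $|\vartheta_j|<2R-1$. Set

$$F=J+5,\qquad H=F+1,\qquad M=4R,\qquad C=MR(M+3),$$

and let $\Omega$ be a positive multiple of $RM(M+1)$. Table I gives the pause lengths and some auxiliary numbers $\theta_i$.

**Table I. The stages of the construction**

| Stage $i$ | Role | $v_i$ | $\theta_i$ |
|---|---|---|---|
| $1$ | converts waiting time into a residue | $M+1$ | |
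| $j+1$, for $1\le j\le J$ | threshold test $j$ | $M$ | $2R+\vartheta_j$ |
| $F-3$ and $F-1$ | isolate the counter | $M$ | $-1/2$ |
| $F-2$ | counter | $RM$ | $-1/2$ |
| $F$ | output | $\Omega$ | |

The service times are defined by $s_1=\frac12$, $s_2=M-\frac12$, and

$$s_i+s_{i+1}\equiv\theta_i+\tfrac12\pmod M,\qquad 2\le i<F.\tag{4}$$

We solve (4) successively with $s_{i+1}\in(0,M)$, except that $s_{F-2}=AM-s_{F-3}$ and $s_F=C-s_{F-1}$. Finally, let $s_H=s_{F-1}+2R+\vartheta_0+\frac12$, which lies in $(0,2M)$.

**Proposition 1.** *On every periodic orbit of this system, there are integer sequences $c,q,z$ such that*

$$\begin{aligned}
&0\le c(n)<R,\qquad \Delta c(n)\equiv A\pmod R,\\
&q(n)=c(n)+\sum_{j=1}^J\mathbf 1\{z(n-j)<\vartheta_j\},\qquad z(n)=\Delta q(n).
\end{aligned}\tag{5}$$

*Moreover, $k(n+1,F)=\mathbf 1\{z(n)<\vartheta_0\}$. With $d_0=F(C+M)+2M$, the delay satisfies*

$$0\le\sum_{i=1}^H\tau(n,i)-\Omega\sum_{m=n-F+1}^{n}k(m,F)\le d_0.\tag{6}$$

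*Proof.* **Step 1: every task is blocked at every stage $i<F$.** Let $\Gamma=\sum_{i<F}(s_i+v_i)$. The parameters give $\Gamma\le4RM<s_F$. Put $e_i(m)=u(m+F-i,i)$ for $0\le i\le F$. Then $e_0=e_1$, and for $1\le i<F$,

$$e_{i+1}(m)\le e_i(m)\le\max\{e_{i-1}(m-1),e_{i+1}(m)\}+s_i+v_i.$$

Also, $e_F(m)\ge e_{F-1}(m-1)+s_F\ge e_F(m-1)+s_F$. Hence $X(m)=e_1(m)-e_F(m)$ satisfies

$$0\le X(m)\le\max\{X(m-1)-s_F,0\}+\Gamma.$$

The sequence $X$ is periodic. Evaluating this inequality at its maximum gives $X\le\Gamma$. Therefore,

$$e_{i-1}(m-1)\le e_F(m-1)+\Gamma<e_F(m)\le e_{i+1}(m),$$

which says that $w(n,i)>0$ for all $n$ and all $i<F$. It follows that

$$\sigma(n,i):=v_ik(n,i)-w(n,i)=u(n,i)-s_i-u(n-1,i+1)$$

lies in $(0,v_i)$. Writing $g(n,i)=u(n,i)-u(n-1,i)$, we obtain for $i<F$ that

$$g(n,i)=g(n-1,i+1)+\sigma(n,i)-\sigma(n-1,i),\tag{7}$$

$$g(n,i+1)=\tau(n,i+1)+\sigma(n,i)+s_i.\tag{8}$$

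**Step 2: residues travel downstream.** Let $y(n)\in\{0,\dots,M-1\}$ be the residue of $k(n,1)$ modulo $M$. Then $g(n,1)=\tau(n,1)\equiv y(n)+\frac12\pmod M$. The pause lengths at stages $2,\dots,F$ are multiples of $M$. By (3) and (4), we get $\sigma(n,i)\equiv y(n)-\theta_i\pmod M$ for $2\le i<F$. Write

$$\sigma(n,i)=y(n)-\theta_i+Mf_i(n).\tag{9}$$

Since $0<\sigma(n,i)<v_i$, we have $f_i(n)=\mathbf 1\{y(n)<\theta_i\}$ for $i\ne F-2$, while $0\le f_{F-2}(n)<R$. In particular, $f_{F-3}=f_{F-1}=0$.

At the output stage,

$$w(n,F)=s_H-s_{F-1}-\sigma(n,F-1)=2R+\vartheta_0-y(n)<\Omega.$$

Together with (8), this gives

$$k(n,F)=\mathbf 1\{y(n)<2R+\vartheta_0\},\qquad g(n,F)=C+y(n)+\tfrac12+\Omega k(n,F).\tag{10}$$

**Step 3: test results travel upstream.** Downward induction from (10), using (7) and (9), gives for $2\le i\le F$ that

$$g(n,i)\equiv C+y(n)+\tfrac12+M\sum_{l=i}^{F-1}\Delta f_l(n-l+i)\pmod\Omega.\tag{11}$$

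Equation (8) also gives $g(n,F-2)\equiv AM+y(n)+\frac12\pmod{RM}$. Both $C$ and $\Omega$ are multiples of $RM$, so comparison with (11) shows that $\Delta f_{F-2}(n)\equiv A\pmod R$. Define

$$c(n)=f_{F-2}(n-F+4),\qquad q(n)=\sum_{l=2}^{F-1}f_l(n-l+2).$$

**Step 4: stage 1 closes the loop.** By (3),

$$\sigma(n+1,1)=(M+1)k(n+1,1)-\tau(n,2).\tag{12}$$

Reducing (12) modulo $M$ shows that $\sigma(n,1)=y(n)+\frac12+M\omega(n)$ for every $n$, with $\omega(n)\in\{0,1\}$. Equations (8) and (11) now give

$$\tau(n,2)\equiv C-\tfrac12+M\bigl(\Delta q(n)-\omega(n)\bigr)\pmod\Omega.$$

Modulo $M+1$, we have $\Omega\equiv0$, $M\equiv-1$ and $C\equiv-2R$. Thus (12) yields

$$\sigma(n+1,1)\equiv2R+\tfrac12+\Delta q(n)-\omega(n)\pmod{M+1}.$$

Since $|\Delta q(n)|\le J+R-1\le2R-6$, the right side lies in $(0,M)$. The left side lies in $(0,M+1)$, so the two sides are equal. Hence $\omega(n+1)=0$ for every $n$, and $y(n+1)=2R+\Delta q(n)$. Setting $z(n)=y(n+1)-2R$ proves (5) and the formula for $k(n+1,F)$.

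Finally, $u(n,0)=e_1(n-F)$, so the delay equals

$$s_H+\sum_{m=n-F+1}^ng(m,F)-X(n-F).$$

Equation (10) and $0\le X\le\Gamma<C$ give (6). ∎

### B. Programming the recurrence

A *NOR network* has gates $0,\dots,G-1$, where $G\ge2$, and a set of $E$ wires $a\to a'$ with $a\ne a'$ and $a\ne0$. In each round, the gates are updated in increasing order. An updated gate takes the value 1 if all gates wired into it currently have the value 0, and takes the value 0 otherwise. A *two-sided run* has rounds indexed by $\mathbb Z$.

**Proposition 2.** *From a NOR network, one can compute in polynomial time an integer $P>5$ and admissible parameters $J,A,R,\vartheta_0,\dots,\vartheta_J$ of polynomial magnitude, with $P$ dividing $J$, such that the following holds. After a shift of $n$, every solution of (5) on $\mathbb Z$ encodes a two-sided run, with one round per $P$ steps. The inequality $z(n)<\vartheta_0$ holds exactly when $P$ divides $n$ and gate 0 takes the value 1 in that round.*

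*Proof.* Set

$$p_a=2(a+2Ga^2),\qquad P=2p_{G-1}+3,\qquad B=2E+2,\qquad \beta(p)=\tfrac12Bp(p+1),$$

and let $J=P(\beta(P-1)+1)$, $A=J+1$ and $R=AP$. We call the residue of $n$ in $\{0,\dots,P-1\}$ its *phase*.

Shift $n$ so that $\Delta c(n)=A-R$ at phase 0 and $\Delta c(n)=A$ at all other phases. The sum of the $J$ tests in (5) changes by at most $J$ in one step. Whatever the thresholds are, it follows that $-R<z(n)<0$ at phase 0 and $z(n)>0$ at all other phases. We use three kinds of tests.

*Clock tests.* For each phase $p$, choose $\beta(p)$ indices $j\in[P,J]$ with $j\equiv p\pmod P$, and set $\vartheta_j=-\frac12$. At phase $p$, these tests contribute exactly $\beta(p)$ to $q$.

*Wire tests.* Assign to the wire $a\to a'$ the index $j\in[1,P-1]$ with $j\equiv p_{a'}-p_a\pmod P$. Distinct wires receive distinct indices. Indeed, $j$ determines $p_{a'}-p_a$, because $|p_{a'}-p_a|<P/2$. Half of this difference, reduced modulo $2G$, determines $a'-a$. The difference then also determines $a'+a$. The thresholds of these tests are given below.

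*Unused tests.* All remaining indices have $\vartheta_j=-2R+\frac32$ and contribute nothing.

Let $\varphi(n)\in[0,E]$ be the total contribution of the wire tests. At a phase $p\ge1$, we have

$$z(n)=A+Bp+\Delta\varphi(n).\tag{13}$$

Let $\varphi_0(n)$ count the wires $a\to a'$ for which $n-j$ has phase less than $p_a$, where $j$ is the index of the wire. This is a known function of period $P$, with values in $[0,E]$. Put

$$\zeta_0=A-R-\beta(P-1)+\Delta\varphi_0(0),\qquad \zeta_a=A+Bp_a+\Delta\varphi_0(p_a)\quad(a\ge1).$$

Give every wire leaving $a$ the threshold $\zeta_a+\frac12$, and let $\vartheta_0=\zeta_0+\frac12$. These values are admissible, since $-R<\zeta_0<0$ and $0<\zeta_a\le3A$ for $a\ge1$.

By (13) and the choice of $B$, the inequality $z(n)<\zeta_a+\frac12$ holds at every phase below $p_a$ and fails at every phase above $p_a$, for each $a\ge1$. Consequently, $\varphi(n)=\varphi_0(n)+x(n)$. Here $x(n)$ counts the successful tests of wires entering $a'$ when $n$ has phase $p_{a'}$, and $x(n)=0$ at phases that belong to no gate. No two gate phases are cyclically adjacent. Thus, at phase $p_a$,

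$$z(n)=\zeta_a+x(n).$$

Assign gate $a$ the value $\mathbf 1\{x(n)=0\}$ at such a step. The test of a wire $a\to a'$, evaluated at phase $p_{a'}$, then returns the most recent value of gate $a$. The assigned values therefore obey the NOR rule. The last assertion follows from $z(n)=\zeta_0+x(n)$ at phase 0 and $z(n)>0>\vartheta_0$ at the other phases. ∎

### C. Hardness of the random delay characteristics

**Proposition 3.** *Fix a language in PSPACE. From a word and an integer $Q\ge2$ written in unary, one can construct in polynomial time an integer $d$ and a timer-controlled tandem with the following properties.*

1. *The arrival probability is $1/2$, and every buffer has size one. Each service time is a stage-dependent constant plus a geometric variable with parameter $1/2$. Each pause at stage $i$ lasts a fixed number $V_i$ of slots.*
2. *If the word is not in the language, then*
$$W_d\le2^{-Q},\qquad D_{ave}\le d,\qquad D_{sd}\le d.$$
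3. *If the word is in the language, then*
$$W_{Qd}\ge1-2^{-Q},\qquad D_{ave}\ge Qd,\qquad D_{sd}\ge Qd.$$

*Properties 2 and 3 remain true if the pauses at stage $i$ have any distribution on the integers in $[V_i,(1+\rho)V_i]$, for a number $\rho>0$ with $1/\rho$ polynomially bounded.*

*Consequently, when the number of stages is part of the input, distinguishing $W_d\le1/3$ from $W_d\ge2/3$ is PSPACE-complete. Approximating $D_{ave}$ or $D_{sd}$ within any constant factor is PSPACE-hard.*

*Proof.* Appendix A gives a NOR network whose gate 0, in every two-sided run, is always 1 if the word is in the language and always 0 otherwise. Apply Propositions 2 and 1 to this network. Take $\Omega$ to be the least multiple of $RM(M+1)$ with $\Omega\ge8PQ(d_0+1)$.

On every periodic orbit, stage $F$ then never pauses in the negative case. In the positive case, it pauses for exactly every $P$th task.

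**The random system.** Let

$$K=\Bigl\lceil H\Bigl(2\Omega+\sum_is_i+1\Bigr)\Bigr\rceil,\qquad \rho=\frac1{5K},\qquad Z=(K+1)^H.$$

Choose an even integer $L\ge5K$ of polynomial magnitude such that

$$(Z+H+P+1)(H+1)\,2^{-L/(4H+4)}\le\alpha:=2^{-Q}K^{-4}.\tag{14}$$

This is possible because $\log Z$ is polynomially bounded. Set $V_i=Lv_i$ and $d=2L(d_0+1)$. For $i\ge1$, let $S(n,i)=Ls_i+\xi(n,i)$, where $\mathbb P\{\xi(n,i)=j\}=2^{-j-1}$ for $j\ge0$. All D-PH representations have polynomial order.

By (1), $t(n,0)=t(n-1,1)+\xi(n,0)$ for $n\ge2$, where $\xi(n,0)$ has the same geometric distribution. Since buffers have size one, $r(n,i)=t(n,i-1)$. From now on, we allow any pause lengths in $[V_i,(1+\rho)V_i]$.

The oldest task in the system needs at most the rest of one pause and its remaining services before it leaves. At most $H-1$ tasks are ahead of a newly admitted task. Hence, for $n\ge H$,

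$$T_n\le\sum_{m=n-H+1}^n\Bigl(2L\Omega+\sum_{i=1}^HS(m,i)\Bigr).\tag{15}$$

Since $\mathbb E\xi^4=75<3^4$ and $L\ge3H$, this implies $\mathbb ET_n^4\le(LK)^4$.

**Comparison with the idealized system.** Call task $m$ *quiet* if $\sum_{i=0}^H\xi(m,i)\le L/4$. A task fails to be quiet with probability at most $(H+1)2^{-L/(4H+4)}$. For large $n$, let $\mathcal G_n$ be the event that tasks $n-Z-H,\dots,n+P$ are all quiet. By (14), $\mathbb P(\mathcal G_n)\ge1-\alpha$.

Define the *excess* of a task as the sum of its variables $\xi$ and of the amounts by which its pauses exceed their nominal lengths $V_i$. On $\mathcal G_n$, equation (15) gives $T_m\le LK$ for $n-Z\le m\le n+P$. Each of these tasks therefore takes at most $K$ pauses, and its excess is at most $L/4+\rho LK<L/2$.

Let $k(m,i)$ now be the actual pause counts, and define $\tau$ and $w$ from them by the sums in (3). For $n-Z<m\le n+P$, consider the check that task $m$ makes at stage $i$ after $j$ pauses. Its time minus $t(m-1,i+1)$ equals

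$$L\bigl(jv_i-w(m,i)\bigr)+\epsilon_1-\epsilon_2,$$

where $\epsilon_1$ is part of the excess of task $m$ and $\epsilon_2$ is part of the excess of task $m-1$. Both lie in $[0,L/2)$. Since $jv_i-w(m,i)$ is a half-integer, the check succeeds exactly when $jv_i>w(m,i)$. Thus $k(m,\cdot)=\Phi(k(m-1,\cdot))$.

Two of the $Z+1$ vectors $k(n-Z,\cdot),\dots,k(n,\cdot)$ coincide. On $\mathcal G_n$, tasks $n,\dots,n+P$ therefore follow a periodic orbit of $\Phi$. Each of their delays exceeds $L$ times the corresponding idealized delay by an amount in $[0,L/2)$.

**The negative case.** By (6), $T_n\le d/2$ on $\mathcal G_n$. The Cauchy–Schwarz inequality gives

$$\mathbb ET_n^2\le d^2/4+(LK)^2\sqrt\alpha\le d^2/4+L^2\le d^2.$$

Letting $n\to\infty$ and using Fatou's lemma proves property 2.

**The positive case.** Let $\nu=J/P\ge1$. Since $F=\nu P+5$ and $P>5$, the number of long pauses in (6) is always $\nu$ or $\nu+1$. Both values occur among any $P$ consecutive tasks. On $\mathcal G_n$, we thus have $T_n\ge L\Omega\ge4PQd$. This proves the bounds on $W_{Qd}$ and $D_{ave}$.

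On the same event, one of the tasks $n,\dots,n+P-1$ has delay at most $\nu L\Omega+d$, and another has delay at least $(\nu+1)L\Omega$. Summing probabilities over these $P$ tasks and letting $n\to\infty$ shows that $T$ falls in each of these two ranges with probability at least $1/(2P)$. One of the ranges is at distance at least $(L\Omega-d)/2$ from the mean. Hence

$$D_{sd}\ge\frac{L\Omega-d}{\sqrt{8P}}\ge Qd.$$

This proves property 3. Membership in PSPACE is shown in Appendix B. ∎

**Remark 2.** The noise is unbounded, so the system cannot be kept on one orbit forever. This is why Propositions 1 and 2 treat every periodic orbit. The construction needs no prepared initial state, and any sufficiently long sequence of quiet tasks restores the correct computation.

## V. Estimation methods under credit control

Symbols introduced in Section IV are not carried over to this section. Put $\Theta(n,0)=-1$, $\Theta(n,H)=0$ and $\Theta^+=\max\{\Theta,0\}$, and let $\pi_i(s)=\mathbb P\{S(n,i)=s\}$. We assume that an integer $b$ and a finite number $\kappa$ satisfy, for $0\le i\le H$,

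$$\mathbb E\bigl(S(n,i)+\Theta^+(n,i)\bigr)^4\le b^4,\qquad \sum_s\frac{\bigl(\pi_i(s-1)-\pi_i(s)\bigr)^2}{\pi_i(s)}\le\kappa.\tag{16}$$

Here $0/0=0$, and a positive number divided by zero is infinite.

The second condition limits how much a distribution changes when it is shifted by one slot. If $\pi_i(s+1)\ge\gamma\pi_i(s)$ for all $s$ and some $\gamma>0$, the sum is at most $1/\gamma-1$. This covers every duration with an independent nondegenerate geometric summand, such as a retransmission time. It also covers every D-PH distribution whose phases all have self-loop probability at least $\gamma$. The condition excludes bounded service times.

### A. The longest-path representation

Under credit control, for $0\le i\le H$,

$$t(n,i)=S(n,i)+\max\{t(n-1,i),\ t(n,i-1),\ t(n-N_{i+1},i+1)+\Theta(n,i)\},\tag{17}$$

where terms referring to nonexistent stages are omitted.

Form an acyclic graph whose node $(n,i)$ has weight $S(n,i)$ and receives an edge from each node on the right side of (17). The edge from stage $i+1$ has weight $\Theta(n,i)$, and the other edges have weight zero. Let $\ell(x,v)$ be the largest total weight of a path from $x$ to $v$, including both end nodes. Set $\ell(x,v)=-\infty$ if there is no such path.

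*Row* $n$ consists of the $h=H+1$ nodes $(n,i)$, and its weight is $\sum_i(S(n,i)+\Theta^+(n,i))$. Three properties follow from the definition:

- Extending a path by an edge never decreases its weight.
- An edge advances by at most $N$ rows.
- A node in row $n$ can reach every node in each row $n'\ge n+N$.

For a block of $m\ge4N$ consecutive rows, let $U$ and $U'$ be the sets of nodes in its first and last $N$ rows. Call the block *forgetful* if $\ell(x,v)-\ell(x',v)$ does not depend on $v\in U'$, for all $x,x'\in U$. This is the rank-one property of [9].

Tracing the maximizers in (17) backward gives

$$t(v)=\max_{x\in U}\{t(x)-S(x)+\ell(x,v)\},\qquad v\in U'.\tag{18}$$

A forgetful block therefore determines $t$ on $U'$ up to an additive constant. By (17), the delays of all later tasks are then unaffected by the rows before the block.

### B. A polynomial bound on the memory of the system

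**Proposition 4.** *Assume (16), and let $\Lambda=3Nhb$. A block of*

$$m_0=\Bigl\lceil\bigl(32Nh\Lambda(\sqrt{\kappa h}+20N\Lambda)\bigr)^4\Bigr\rceil$$

*rows is forgetful with probability at least $1/2$.*

*Proof.* Write $m=m_0$ and number the rows $1,\dots,m$. Let $Y_0$ and $Y_1$ be the total weights of the first and last $3N$ rows. Their means are at most $\Lambda$. For $x,x'\in U$ and $v,v'\in U'$,

$$|\ell(x,v)-\ell(x',v)|\le Y_0,\qquad|\ell(x,v)-\ell(x,v')|\le Y_1.\tag{19}$$

Indeed, a longest path from $x$ to $v$ has a node in rows $2N+1,\dots,3N$, which $x'$ can reach. It also has a node in rows $m-3N+1,\dots,m-2N$, which can reach $v'$. Rerouting at these nodes loses at most $Y_0$ and $Y_1$, respectively.

**Step 1: coloring.** Fix $x,x'\in U$ and a half-integer $k$. Put $Z(v)=\ell(x,v)$ and $Z'(v)=\ell(x',v)+k$. Color a node red if $Z(v)>Z'(v)$ and blue if $Z'(v)>Z(v)$. Every node reachable from $x$ or $x'$ has a color.

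Order the nodes by row and then by stage. The weight of a node cancels in the comparison that defines its color. Its color thus depends only on the edge weights and the weights of earlier nodes.

A longest path from $x$ to a red node is entirely red, since a blue node on it would make its endpoint blue. Likewise, a longest path from $x'$ to a blue node is entirely blue. Let $\mathcal R$ and $\mathcal B$ be the events that $U'$ contains a red node and a blue node, respectively. We bound $\mathbb P(\mathcal R\cap\mathcal B)$.

**Step 2: a small advantage for red.** Let $\delta=m^{-3/4}$. Take independent Bernoulli variables $\eta(v)$ with mean $\delta$, independent of all weights. Define modified weights successively by

$$\tilde S(v)=S(v)+\eta(v)\,\mathbf 1\{v\text{ is red for the modified weights}\}.$$

Step 1 shows that this is well defined. Tildes will denote quantities in the modified system.

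Given the edge weights and the earlier modified weights, a node of stage $i$ has distribution either $\pi_i(s)$ or $(1-\delta)\pi_i(s)+\delta\pi_i(s-1)$. By (16), the chi-square divergence of either distribution from $\pi_i$ is at most $\delta^2\kappa$. The same bound therefore holds for relative entropy. The chain rule and Pinsker's inequality give

$$|\mathbb P(\tilde{\mathcal B})-\mathbb P(\mathcal B)|\le\delta\sqrt{\kappa hm/2}\le\sqrt{\kappa h}\,m^{-1/4}.\tag{20}$$

**Step 3: comparison of the two systems.** Suppose that $v$ is blue after the modification. A modified longest path from $x'$ to $v$ is blue, so none of its weights has changed. Since no weight has decreased,

$$Z'(v)=\tilde Z'(v)>\tilde Z(v)\ge Z(v).\tag{21}$$

Thus $v$ was originally blue. Equivalently, every originally red node remains red.

On $\mathcal R$, choose a red node $v\in U'$ and a longest path $\Pi$ from $x$ to $v$, by a rule that uses only the original weights. All nodes of $\Pi$ remain red. Hence $\tilde Z(v)\ge Z(v)+\eta(\Pi)$, where $\eta(\Pi)$ is the sum of $\eta$ along $\Pi$.

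Suppose also that some $v'\in U'$ is blue after the modification. Apply (21) and then (19) in both systems, noting that $\tilde Y_1\le2Y_1$. This gives

$$\begin{aligned}
Z'(v')&>\tilde Z(v')\ge\tilde Z(v)-2Y_1\ge Z(v)+\eta(\Pi)-2Y_1\\
&>Z'(v)+\eta(\Pi)-2Y_1\ge Z'(v')+\eta(\Pi)-3Y_1.
\end{aligned}$$

Thus $\eta(\Pi)<3Y_1$ on $\mathcal R\cap\tilde{\mathcal B}$.

The path $\Pi$ has at least $m/(2N)$ nodes. Given the original weights, $\eta(\Pi)$ is therefore binomial with mean at least $\mu=\delta m/(2N)$. By Chebyshev's inequality, it is at most $\mu/2$ with probability at most $4/\mu$. By Markov's inequality, $\mathbb P\{3Y_1>\mu/2\}\le6\Lambda/\mu$. Hence

$$\mathbb P(\mathcal R\cap\tilde{\mathcal B})\le10\Lambda/\mu=20N\Lambda\,m^{-1/4}.$$

Every node of $U'$ is colored, so $\mathbb P(\mathcal R\cup\mathcal B)=1$. With (20), we obtain

$$\begin{aligned}
\mathbb P(\mathcal R\cap\mathcal B)&=\mathbb P(\mathcal R)+\mathbb P(\mathcal B)-1\\
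&\le\mathbb P(\mathcal R\cap\tilde{\mathcal B})+\sqrt{\kappa h}\,m^{-1/4}\le\frac1{32Nh\Lambda}.
\end{aligned}\tag{22}$$

**Step 4: all starting nodes.** Fix $x'\in U$. If the block is not forgetful, then $\mathcal R\cap\mathcal B$ occurs for some $x\in U$ and some half-integer $k$. By (19), we have $|k|<Y_0$. There are $Nh$ choices of $x$ and $8\Lambda$ half-integers with $|k|<4\Lambda$. Since $\mathbb P\{Y_0>4\Lambda\}\le1/4$, equation (22) bounds the failure probability by $1/4+1/4$. ∎

### C. Estimation of the random delay characteristics

Extend the independent weights to all rows $n\in\mathbb Z$. For $m=4N,8N,16N,\dots$, generate rows $-m+1,\dots,0$, keeping all weights generated earlier. Test whether this window is forgetful by computing the longest paths from its first $N$ rows. At the first success, take any node $x$ in those rows and output

$$T^*=\ell(x,(0,H))-\ell(x,(0,0)).$$

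The procedure does not need to know $b$ or $\kappa$.

**Proposition 5.** *Consider a credit-controlled tandem with Bernoulli arrivals that satisfies (16). The steady-state delay $T$ exists, and $T^*$ has exactly its distribution. The procedure uses an expected number $O(NH^2m_0)$ of random draws and arithmetic operations, which is polynomial in $N$, $b$ and $\kappa$.*

*For any $\varepsilon,\alpha\in(0,1)$, the quantities $D_{ave}$, $D_{sd}$ and all the $W_d$ can be estimated simultaneously within additive error $\varepsilon$, with probability at least $1-\alpha$. The expected cost is polynomial in $N$, $b$, $\kappa$, $1/\varepsilon$ and $\log(1/\alpha)$.*

*Proof.* For $x$ in the first $N$ rows of a window, the function $\ell(x,\cdot)$ satisfies (17) in the remaining rows. By (18), a window that contains a forgetful block is therefore itself forgetful. Disjoint blocks are independent. Proposition 4 shows that a window of $m$ rows fails with probability at most $2^{-\lfloor m/m_0\rfloor}$. The final window thus has expected length $O(m_0)$, and testing a window of length $m$ costs $O(NH^2m)$ operations.

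Start an empty system whose first task has index $-n+1$. The delay of its task 0 is distributed as $T_n$. By (18), this delay equals $T^*$ as soon as $n$ exceeds the length of the final window. Hence $T_n$ converges in total variation to the distribution of $T^*$.

For $n>N$, trace the maximizers backward from $(n,H)$ until they first reach a node $v$ in a row at most $n-N$. This node can reach $(n,0)$, so $t(v)\le t(n,0)$. Thus $T_n$ is at most the total weight of rows $n-N+1,\dots,n$, and $\mathbb ET^4\le\Lambda^4$.

The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that the empirical distribution function of $j$ independent samples has uniform error above $\varepsilon$ with probability at most $2e^{-2j\varepsilon^2}$. This gives all the $W_d$. The variances of $T$ and $T^2$ are at most $\Lambda^2$ and $\Lambda^4$. Medians of sample means therefore estimate both moments within $\varepsilon^2/(4\Lambda)$ from polynomially many samples. The resulting variance estimate, truncated at zero, has error at most $\varepsilon^2$. Its square root has error at most $\varepsilon$. ∎

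**Remark 3.** Replace the timers of Proposition 3 by credits, with latency either zero or $V_i$. Then (16) holds with $\kappa=1$ and polynomially bounded $b$, so Proposition 5 applies. Blocking and slow feedback therefore do not account for the hardness of these instances.

## VI. Discussion

Resource allocation for TSSs requires a test of whether a proposed allocation meets its delay requirement. Under timer control, Proposition 3 shows that this test is PSPACE-hard even when the requirement is either met or missed by a wide margin. The conclusion applies to every technique, including decomposition, network calculus and simulation. A polynomial-time randomized test that is reliable on all instances would imply $\mathrm{PSPACE}=\mathrm{BPP}$. A trained predictor of polynomial size that is correct on all instances would imply $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Under credit control and (16), Proposition 5 supplies a test with any prescribed additive margin and no initialization bias.

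Both results have limits. The hardness is a worst-case statement for a growing number of stages, and the two-stage model of [1] remains tractable. The construction needs accurate timers and unit buffers, so it does not cover memoryless pauses or uniformly large buffers. The polynomial in Proposition 4 has a high degree, although the sampler stops as soon as its own test succeeds. Finally, the estimates are additive, so resolving a very small violation probability requires correspondingly many samples.

## VII. Conclusion and future directions

We have studied the complexity of delay characterization for multi-hop tandems with finite buffers and Bernoulli arrivals. With fixed or nearly fixed pause timers, even crude estimates of the violation probability, the average delay and the jitter are PSPACE-hard. With credit feedback, the steady-state delay can be sampled exactly at an expected cost polynomial in the total buffer size and the two parameters in (16). The flow control rule thus affects whether delay guarantees can be verified efficiently.

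It remains open whether memoryless timers restore tractability. Other directions are to extend Proposition 5 to general Markovian arrivals, to bounded service times, and to relative error for rare violations.

## Appendix A. A NOR network for a polynomial-space computation

This construction is standard. Fix a deterministic polynomial-space machine that decides the language, and fix the input word. Encode configurations by $r$ bits, with $r$ polynomially bounded, so that the machine halts in fewer than $2^r$ steps and then keeps its configuration.

Define a map $\Psi$ on triples consisting of an $r$-bit counter, an $r$-bit string and a flag.

- If the counter is nonzero, advance the string by one machine step and keep the flag. An invalid string is left unchanged.
- If the counter is zero, set the flag to 0 if the string is an accepting configuration and to 1 otherwise. Then reset the string to the initial configuration.

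In both cases, increase the counter modulo $2^r$. On a two-sided orbit of $\Psi$, every reset follows a complete run of the machine. The flag is therefore always 0 if the word is in the language, and always 1 otherwise.

A circuit of NOR gates for $\Psi$ can be built in polynomial time. Number its gates from 1 in topological order. Pass each output through two one-input NOR gates, and give the second gates of these pairs the largest numbers. Wire these last gates to the gates that read the corresponding circuit inputs. They are read only by gates with smaller numbers, so each round applies $\Psi$ once to the values that they hold. Finally, add gate 0 with the flag as its only input. It has the value required in Proposition 3.

## Appendix B. Membership in PSPACE

Under timer control, a state records each queue length and each server's mode and phase. There are at most exponentially many states. Each transition probability is a rational number of polynomial length that can be computed in polynomial space.

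The stationary vector is the unique normalized solution of a linear system. Restricting the next transition to those that admit a task, and normalizing, gives the distribution $\mathbf z$ of the state just after an admission.

Later tasks do not affect earlier ones. As in [1], the delay is therefore the time needed to empty the system from $\mathbf z$ when arrivals are switched off. Let $\mathbf Q$ be the transition matrix of this process on the nonempty states, and let $\mathbf e$ be the vector of ones. Then

$$W_d=\mathbf z\mathbf Q^d\mathbf e,\qquad \mathbb ET=\mathbf z(\mathbf I-\mathbf Q)^{-1}\mathbf e,\qquad \mathbb ET^2=\mathbf z(\mathbf I+\mathbf Q)(\mathbf I-\mathbf Q)^{-2}\mathbf e.$$

Determinants, inverses and iterated products of rational matrices can be computed in space polylogarithmic in the length of their input [18], [19]. Here that length is at most exponential, and its bits can be recomputed when needed. Hence $W_d$, $D_{ave}$ and $D_{sd}^2$ can be compared with a given rational number in polynomial space.

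## References

[1] J. Cao, W. Feng, N. Ge, and J. Lu, "Delay characterization of mobile edge computing for 6G time-sensitive services," arXiv:2009.12170, 2020.

[2] H. Baumann and W. Sandmann, "Multi-server tandem queue with Markovian arrival process, phase-type service times, and finite buffers," *Eur. J. Oper. Res.*, vol. 256, 2017.

[3] S. B. Gershwin, "An efficient decomposition method for the approximate evaluation of tandem queues with finite storage space and blocking," *Oper. Res.*, vol. 35, 1987.

[4] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[5] D. Gamarnik, "Computing stationary probability distributions and large deviation rates for constrained random walks. The undecidability results," arXiv:math/0204268, 2002.

[6] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Ann. Appl. Probab.*, vol. 19, 2009.

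[7] V. D. Blondel, S. Gaubert, and J. N. Tsitsiklis, "Approximating the spectral radius of sets of matrices in the max-algebra is NP-hard," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[8] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Struct. Algorithms*, vol. 9, 1996.

[9] J. Mairesse, "Products of irreducible random matrices in the (max,+) algebra," *Adv. Appl. Probab.*, vol. 29, 1997.

[10] A. Bouillard and B. Gaujal, "Backward coupling in bounded free-choice nets under Markovian and non-Markovian assumptions," *Discrete Event Dyn. Syst.*, vol. 18, 2008.

[11] A. Bušić, B. Gaujal, and F. Pin, "Perfect sampling of Markov chains with piecewise homogeneous events," arXiv:1012.2910, 2010.

[12] D. Schmid, "Mixing times for the TASEP in the maximal current phase," *Ann. Probab.*, vol. 51, 2023.

[13] E. R. Caianiello, "Outline of a theory of thought-processes and thinking machines," *J. Theor. Biol.*, vol. 1, 1961.

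[14] N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro, "A theory of learning with autoregressive chain of thought," in *Proc. COLT*, 2025.

[15] S. Chatterjee, "A general method for lower bounds on fluctuations of random variables," *Ann. Probab.*, vol. 47, 2019.

[16] H. T. Kung and R. Morris, "Credit-based flow control for ATM networks," *IEEE Network*, vol. 9, 1995.

[17] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.

[18] S. J. Berkowitz, "On computing the determinant in small parallel time using a small number of processors," *Inf. Process. Lett.*, vol. 18, 1984.

[19] A. Borodin, S. Cook, and N. Pippenger, "Parallel computation for well-endowed rings and space-bounded probabilistic machines," *Inf. Control*, vol. 58, 1983.
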